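\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Sample-Optimal Overlapping Tomography with Few Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parallel single-qubit measurements can determine all $k$-qubit reduced density matrices of an $n$-qubit state. Known protocols with the optimal number of rounds use $\mathcal O(k3^k\log n)$ distinct settings, and Pauli measurements need order $3^k\log n$. We show that, for any fixed $\eta>0$, the optimal number of rounds is attained with only $(1+\eta)3^k+\mathcal O(k^3\gamma^k\log n)$ settings, where $\gamma=3e^{-2/3}\approx1.54$. A single subsystem already requires $3^k$ settings. When correlators along all axes are wanted, the base $\gamma$ is optimal even for adaptive protocols, and we find the whole curve of exponents trading settings against rounds. We also show that $\Theta(3^k+\log n)$ fixed settings are necessary and sufficient for tomography in $e^{\mathcal O(k)}\log n$ rounds.
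\end{abstract}

\maketitle

\section{Introduction}

Quantum simulators can read out all of their qubits at once, each along an axis of the experimenter's choice. Such an experiment has two costs. One is the number of \emph{rounds}, each of which consumes a copy of the state. The other is the number of distinct \emph{settings}, each of which must be configured and calibrated. On some platforms, changing the setting is slower and less reliable than repeating it \cite{Hansenne,Wang}. How small can both costs be, if we want every $k$-qubit reduced density matrix of $n$ qubits?

Cotler and Wilczek \cite{CW} named this problem quantum overlapping tomography (QOT). Using perfect hash families, they estimated all Pauli correlators of weight at most $k$ to accuracy $\eps$ with $e^{\mathcal O(k)}\log n$ settings and $e^{\mathcal O(k)}\log^2(n)/\eps^2$ rounds. Related schedules appear in \cite{BBO,GP}. Random Pauli measurements reduce the rounds to $\mathcal O(k3^k\log(n)/\eps^2)$ \cite{EHF,HKP}, and Yu \cite{Yu} gave the corresponding guarantee in trace norm. For $n\ge k^2$, no fixed schedule improves this number of rounds by more than a constant factor. Ancillas and joint measurements on several copies change the problem \cite{Jiang,King}, and we do not use them.

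The settings are less well understood. Pauli schedules are covering arrays \cite{Hansenne,Colbourn}, for which $\mathcal O(k3^k\log n)$ settings suffice and, when $n\ge2k$, $\Omega(3^k\log n)$ are necessary. Hansenne \emph{et al.}~\cite{Hansenne}, in the work closest to ours, showed that $3^k$ settings with random axes determine all the marginals from exact statistics. This leaves open how many rounds such schedules need. We will see that with any bounded number of fixed settings, the rounds must grow as a power of $n$.

Here we show that the factors $3^k$ and $\log n$ need not multiply. Random axes attain the optimal number of rounds with
\begin{equation}\label{eq:headline}
(1+\eta)\,3^k+\mathcal O\big(k^3\,(3e^{-2/3})^k\log n\big)
\end{equation}
settings. For $n\ge 2k$ this beats every Pauli schedule by a factor $\Omega(\min\{\log n,1.9^k\})$. If $k$ is large and $n\le\exp(1.9^k)$, the second term is negligible, and all $\binom nk$ marginals cost essentially as many settings as one. If $e^{\mathcal O(k)}\log(n)/\eps^2$ rounds are acceptable, then $(1+\eta)3^k+\log n$ settings suffice for every $n$.

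We also determine the exponents in between. For $1\le\beta\le3$, put
\begin{equation}
\gamma_\beta=\beta e^{1/\beta-1},\qquad \nu_\beta=\beta e^{3/\beta-1}.
\end{equation}
As $\beta$ grows, $\gamma_\beta$ rises from $1$ to $3e^{-2/3}$ and $\nu_\beta$ falls from $e^2$ to $3$. Up to powers of $k$, we achieve $3^k+\gamma_\beta^k\log n$ settings with $\nu_\beta^k\log(n)/\eps^2$ rounds. No protocol which estimates correlators along all axes has better exponents, even if it is adaptive.

After reviewing product measurements, we prove the upper bounds by a probabilistic argument. We then give lower bounds, first for $k=2$ and then for arbitrary $k$, and close with remarks on implementation and open questions. A random matrix estimate is proved in the Appendix.

\section{Review of Product Measurements}

Throughout, $2\le k\le n$ and $d=3^k$, and logarithms are natural. We fix $\eta\in(0,1]$. The letters $c,C$ denote positive constants which depend at most on $\eta$ and may change from line to line.

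A setting is a list of unit vectors $u_1,\dots,u_n\in\mathbb R^3$. In one round we measure $u_i\cdot\sigma_i$ on each qubit of a fresh copy of $\rho$, obtaining signs $o_i$. For a set $B$ of qubits, define the correlation tensor $\kappa_B\in(\mathbb R^3)^{\otimes B}$ by
\begin{equation}\label{eq:corr}
\Big\langle\kappa_B,\bigotimes_{i\in B}t_i\Big\rangle=\tr\Big\{\rho\bigotimes_{i\in B}(t_i\cdot\sigma_i)\Big\}.
\end{equation}
The tensors $\kappa_J$ with $J\subseteq B$ list the Pauli coefficients of the marginal $\rho_B$.

We call estimates $\hat\kappa_B$ \emph{$\eps$-accurate} if they reproduce Eqn.~\eqref{eq:corr} within $\eps$ for all $|B|\le k$ and all unit vectors $t_i$. We call them \emph{Pauli $\eps$-accurate} if this holds whenever the $t_i$ are coordinate axes. The latter, weaker requirement is the one in \cite{CW}.

Suppose we repeat each of $S$ settings equally often, for $N$ rounds in all. Write
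\begin{equation}
x_{s,B}=\bigotimes_{i\in B}u_{s,i},\qquad G_B=\frac1S\sum_{s=1}^Sx_{s,B}x_{s,B}^{\mathsf T}.
\end{equation}
If round $r$ uses setting $s(r)$, the parity $o_{r,B}=\prod_{i\in B}o_{r,i}$ has mean $\langle\kappa_B,x_{s(r),B}\rangle$. So the least-squares estimate
\begin{equation}\label{eq:ls}
\hat\kappa_B=\frac1N\sum_{r=1}^No_{r,B}\,G_B^{-1}x_{s(r),B}
\end{equation}
is unbiased whenever $G_B$ is invertible.

Assume that $G_B\succeq\lambda>0$ for all $|B|=k$. Taking partial traces gives $G_J\succeq3^{k-|J|}\lambda$ for smaller sets $J$. For a unit tensor $T$, the quantity $\langle T,\hat\kappa_J\rangle$ is a weighted sum of independent signs, and the squared weights sum to $T^{\mathsf T}G_J^{-1}T/N\le1/(N\lambda)$. By Hoeffding's inequality, its error exceeds $\eps$ with probability at most $2e^{-N\lambda\eps^2/2}$. Thus we have Pauli $\eps$-accuracy with probability $1-\delta$ once
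\begin{equation}\label{eq:pauliN}
N\ge\frac{2}{\lambda\eps^2}\log\Big(\frac{2\cdot4^k\binom nk}{\delta}\Big).
\end{equation}

To treat all axes, take a $1/(2k)$-net of the sphere with at most $(6k)^3$ points. A multilinear form in at most $k$ unit vectors has supremum at most twice its largest modulus on the net. A union bound over $n^{Ck}$ events therefore gives $\eps$-accuracy with probability $1-\delta$ once
\begin{equation}\label{eq:allN}
N\ge C\Lambda/\lambda,\qquad\text{where}\quad\Lambda=\frac{k\log n+\log(1/\delta)}{\eps^2}.
\end{equation}

For comparison, recall the standard bound on Pauli schedules \cite{Colbourn}. Every $k$ qubits must see all $3^k$ patterns of axes. On the first $k-2$ qubits, some pattern occurs in at most $S/3^{k-2}$ settings. Within those settings, the other qubits must follow pairwise distinct sequences of axes. Hence $S\ge3^{k-2}\log_3(n-k+2)$.

\section{Probabilistic Argument}

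As in \cite{Hansenne}, we draw all the axes $u_{s,i}$ independently and uniformly from the sphere.

\begin{theorem}\label{thm:upper}
In each case below, with probability at least $1-n^{-k}$ the drawn settings have the following property. For every state and all $\eps,\delta\in(0,1)$, the estimates \eqref{eq:ls} from $N$ rounds are $\eps$-accurate with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] $S\ge(1+\eta)3^k+Ck^3\gamma_\beta^k\log n$ and $N\ge C\sqrt k\,\nu_\beta^k\Lambda$, for a given $\beta\in[1,3]$. When $\beta=3$, it suffices that $N\ge C3^k\Lambda$.
\item[(b)] $S\ge(1+\eta)3^k$ and $N\ge e^{Ck}n^{Ck/S}\Lambda$.
\end{itemize}
\end{theorem}

The claims in the Introduction use the smallest allowed $S$ in (a), and $S=\lceil(1+\eta)3^k+\log n\rceil$ in (b). For these choices, rounding $N$ up to a multiple of $S$ affects only the constants.

Let $x=u_1\otimes\cdots\otimes u_k$ have independent uniform factors, so that $\E xx^{\mathsf T}=\mathbf 1/d$. Let $x_1,x_2,\dots$ be independent copies, and put $G=S^{-1}\sum_{s\le S}x_sx_s^{\mathsf T}$ and $L=2k\log n+2$. By Eqn.~\eqref{eq:allN} and a union bound over subsystems, it is enough to bound $\lambda_{\min}(G)$ from below with failure probability at most $3e^{-L}$.

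Matrices of this kind appear in numerical linear algebra as Khatri--Rao sketches. The general bounds of \cite{CEMT} lose a factor exponential in $k$, either in $S/d$ or in $d\,\lambda_{\min}(G)$. Part (b) is a bound of the second kind. To obtain Eqn.~\eqref{eq:headline} we must avoid both losses.

We first show that product tensors are the hardest directions to see, using the mode-by-mode induction familiar from tensor sketching. Let $W_k=z_1^2\cdots z_k^2$, with the $z_i$ independent and uniform on $[0,1]$, and let $W_0=1$. Then $\E W_k^\theta=(1+2\theta)^{-k}$ for $\theta>-1/2$.

\begin{lemma}\label{lem:convex}
For every tensor $T$ and convex function $\varphi$, we have $\E\varphi(\langle T,x\rangle^2)\le\E\varphi(|T|^2W_k)$.
\end{lemma}

\begin{proof}
The case of no factors is trivial. Let $T(u_1)$ be the contraction of $T$ with $u_1$. By induction, the left side is at most $\E\psi(|T(u_1)|^2)$, where $\psi(w)=\E\varphi(wW_{k-1})$ is convex. Diagonalizing a quadratic form gives $|T(u_1)|^2=|T|^2\sum_jp_j\langle e_j,u_1\rangle^2$, with $(p_j)$ a probability vector and $(e_j)$ an orthonormal basis. Each $|\langle e_j,u_1\rangle|$ is uniform on $[0,1]$, so Jensen's inequality finishes the proof.
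\end{proof}

The exponents $\gamma_\beta$ and $\nu_\beta$ come from truncating $W_k$. Put
\begin{equation}
\tau=e^{-2k/\beta}=(\gamma_\beta/\nu_\beta)^k,\qquad h=\E\min(W_k,\tau).
\end{equation}
Using $\min(w,\tau)\le w^\theta\tau^{1-\theta}$ with $\theta=(\beta-1)/2$, we get
\begin{equation}\label{eq:hup}
h\le\nu_\beta^{-k},\qquad\Pr[W_k\ge\tau]\le h/\tau\le\gamma_\beta^{-k}.
\end{equation}
Conversely, $W_k=e^{-2\Gamma}$, where $\Gamma$ is a sum of $k$ independent standard exponentials. The event $\Gamma\le k/\beta$ says that a unit-rate Poisson process has at least $k$ arrivals by time $k/\beta$. Hence
\begin{equation}\label{eq:hlow}
\frac h\tau\ge e^{-k/\beta}\frac{(k/\beta)^k}{k!}\ge\frac{\gamma_\beta^{-k}}{e\sqrt k},\qquad\text{so}\quad h\ge\frac{\nu_\beta^{-k}}{e\sqrt k}.
\end{equation}
For $\beta=3$, a change of variables and the central limit theorem give the better bound
\begin{equation}\label{eq:h3}
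h\ge\E\big[e^{-2\Gamma};\,\Gamma\ge k/3\big]=3^{-k}\Pr[\Gamma\ge k]\ge c\,3^{-k}.
\end{equation}

The second ingredient, proved in the Appendix, says that slightly more than $d$ settings leave very few directions poorly measured. Write $A_m=\sum_{s\le m}x_sx_s^{\mathsf T}$ and $S_0=\lceil(1+\eta/2)d\rceil\le2d$.

\begin{lemma}\label{lem:rmt}
There is $a>0$, depending only on $\eta$, such that the expected number of eigenvalues of $A_{S_0}$ in $[0,a]$ is at most $C(9/5)^k$. Moreover, $\E\|A_d\|\le C$.
\end{lemma}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:upper}(a).} By Eqns.~\eqref{eq:hlow} and \eqref{eq:h3}, it suffices to show that $G\succeq ch$. We split the settings into two batches. The first will handle everything outside a small subspace, and the second will handle that subspace.

Let $q=\max\{1,\lfloor S/(2S_0)\rfloor\}$. The first batch has $qS_0$ vectors and the second has $S'=S-qS_0$. Then $q\ge S/(8d)$ and $S'\ge\eta S/8$. Since $\frac95\gamma_\beta<2.78<3$, Eqn.~\eqref{eq:hlow} and the hypothesis on $S$ give
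\begin{equation}\label{eq:budget}
S'h/\tau\ge C_1k\big((9/5)^k+L\big),
\end{equation}
where $C_1$ can be made as large as we wish by enlarging the constant in that hypothesis.

\medskip\noindent\textbf{Step 1: The poorly measured subspace is small.} Let $A=A_{qS_0}/q$, and let $V$ be spanned by its eigenvectors with eigenvalue below $a/2$. Consider
\begin{equation}
Y=\|(a-A)_+\|_F=\max\big\{\tr[D(a-A)]:D\succeq0,\ \|D\|_F\le1\big\}.
\end{equation}
This is convex in $A$, which is an average of $q$ copies of $A_{S_0}$. Lemma~\ref{lem:rmt} thus gives $\E Y\le C(9/5)^{k/2}$.

Let $D$ attain the maximum. Replacing one $x_s$ by a fresh copy $x$ lowers $Y$ by at most $x^{\mathsf T}Dx/q$, and $\E_x(x^{\mathsf T}Dx)^2\le\E_x\,x^{\mathsf T}D^2x\le1/d$. So inequality (I) of the Appendix applies with $v=2\ge qS_0/(q^2d)$. Except with probability $e^{-L}$, we have $Y\le\E Y+\sqrt{8L}$, and therefore
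\begin{equation}
\dim V\le(2Y/a)^2\le C\big((9/5)^k+L\big).
\end{equation}
We now condition on a first batch for which this holds.

\medskip\noindent\textbf{Step 2: The second batch sees $V$.} Summing over the second batch, define
\begin{equation}
F(T)=\Big(\sum_s\min\{\langle T,x_s\rangle^2,\tau\}\Big)^{1/2}.
\end{equation}
This function is even and subadditive. It satisfies $F(T)\le\sqrt{S'}\,|T|$, and $F(wT)\ge wF(T)$ for $0\le w\le1$.

For unit $T$, Lemma~\ref{lem:convex} with $\varphi(w)=-\min(w,\tau)$ gives $\E F(T)^2\ge S'h$. The summands lie in $[0,\tau]$, so the Chernoff bound gives $F(T)\ge\frac12\sqrt{S'h}$ except with probability $e^{-S'h/(4\tau)}$. The unit sphere of $V$ has a $\frac14\sqrt h$-net of size at most $(12/\sqrt h)^{\dim V}\le e^{Ck\dim V}$. By Eqn.~\eqref{eq:budget}, except with probability $e^{-L}$,
\begin{equation}\label{eq:onV}
F(T)\ge\tfrac14\sqrt{S'h}\qquad\text{for all unit }T\in V.
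\end{equation}

\medskip\noindent\textbf{Step 3: Small perturbations have small effect.} Let $\varrho=c_0\sqrt{hd}$ with $c_0\le1/2$. Since $h\le\E W_k=1/d$, we have $\varrho\le1/2$. Put $Z=\sup_{|\Delta|\le\varrho}F(\Delta)^2/\tau$. By Lemma~\ref{lem:rmt},
\begin{equation}
\E Z\le\frac{\varrho^2}{\tau}\Big\lceil\frac{S'}d\Big\rceil\,\E\|A_d\|\le Cc_0^2\,\frac{S'h}{\tau}.
\end{equation}
Choose $c_0$ so that this is at most $t=S'h/(512\tau)$. Inequality (II) of the Appendix and Eqn.~\eqref{eq:budget} give $\Pr[Z\ge2t]\le e^{-3t/8}\le e^{-L}$. Outside this event,
\begin{equation}\label{eq:offV}
F(\Delta)\le\tfrac1{16}\sqrt{S'h}\qquad\text{for all }|\Delta|\le\varrho.
\end{equation}

\medskip\noindent\textbf{Step 4: Combining the batches.} Write a unit tensor as $T=T_V+\Delta$, with $T_V\in V$ and $\Delta\perp V$. If $|\Delta|>\varrho$, the first batch gives
\[
S\,T^{\mathsf T}GT\ge qa\varrho^2/2\ge cSh.
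\]
Otherwise $|T_V|\ge1/2$, and Eqns.~\eqref{eq:onV} and \eqref{eq:offV} give $F(T)\ge F(T_V)-F(\Delta)\ge\frac1{16}\sqrt{S'h}$. Then $S\,T^{\mathsf T}GT\ge F(T)^2\ge cSh$ as well. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{thm:upper}(b).} Choose $\alpha\in(0,1/2)$ with $(1-\alpha)^2\ge\alpha+1/(1+\eta)$. Lemma~\ref{lem:convex} gives $\E|\langle T,x\rangle|^{-(1-\alpha)}\le\alpha^{-k}$ for unit $T$. Hence $\Pr[|\langle T,x\rangle|\le w]\le\alpha^{-k}w^{1-\alpha}$.

Suppose $\lambda_{\min}(G)\le\zeta^2$, where $0<\zeta<1$. Fix a $\zeta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\zeta)^d$ points. Since $\|G\|\le1$, some net point has $T^{\mathsf T}GT\le4\zeta^2$. For that point, $|\langle T,x_s\rangle|\le2\zeta/\sqrt\alpha$ for at least $(1-\alpha)S$ indices. A union bound over the net point and the index set gives
\begin{equation}
\Pr[\lambda_{\min}(G)\le\zeta^2]\le(3/\zeta)^d\,2^S\big(e^{Ck}\zeta^{1-\alpha}\big)^{(1-\alpha)S}\le\big(e^{C'k}\zeta^\alpha\big)^S.
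\end{equation}
Taking $\zeta^\alpha=e^{-C'k-L/S}$ makes the right side $e^{-L}$, and then $\zeta^{-2}\le e^{Ck}n^{Ck/S}$. \qed

\section{Lower Bounds for $k=2$}

With few settings, some qubits must be measured along nearly the same axes in every round. Their antisymmetric correlations are then hard to see. We set up this argument in a form that will also serve for larger $k$.

Our hard states are products over disjoint blocks of qubits, with all remaining qubits maximally mixed. A block $B$ carries the state
\begin{equation}\label{eq:block}
2^{-|B|}(\mathbf 1+\xi gO),\qquad\xi=\pm1,\quad0<g\le1/2.
\end{equation}
Here $\|O\|\le1$, and $O$ is a real combination of Pauli strings which act nontrivially on every qubit of $B$. All proper marginals of the block are maximally mixed. In round $r$, its outcomes have distribution
\begin{equation}\label{eq:law}
2^{-|B|}(1+\xi g\phi_r\,o_{r,B}),\qquad\phi_r=2^{-|B|}\tr\Big\{O\bigotimes_{i\in B}(u_{s(r),i}\cdot\sigma_i)\Big\}\in[-1,1].
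\end{equation}

Consider a \emph{fixed schedule}, meaning a deterministic list of settings with any multiplicities and any post-processing. Give $b$ blocks independent uniform signs, and suppose that $\phi_r^2\le\Phi$ for every block and round. For one block, the squared Bhattacharyya coefficient between the two signs is $\prod_r(1-g^2\phi_r^2)\ge e^{-2g^2N\Phi}$. Any guess of that sign errs with probability at least a quarter of this. The blocks are independent, so all signs are guessed correctly with probability at most $\exp(-\frac b4e^{-2g^2N\Phi})$. Success with probability $2/3$ therefore requires
\begin{equation}\label{eq:signs}
2g^2N\Phi\ge\log(b/2).
\end{equation}

Now divide the sphere into at most $Q=\lfloor(n/2)^{1/S}\rfloor\ge n^{1/S}/4$ cells of diameter at most $C/\sqrt Q$. Classify each qubit by the cells containing its $S$ axes. There are at most $n/2$ classes, so we can form at least $n/4$ disjoint pairs, each within one class. On each such \emph{close pair} take $O$ to be
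\begin{equation}
O_{\rm pair}=\tfrac12(\sigma^x\otimes\sigma^y-\sigma^y\otimes\sigma^x).
\end{equation}
For axes $u,u'$ this gives $|\phi|=\frac12|(u\times u')_z|\le|u-u'|$, so we may take $\Phi=C/Q$.

Let $\eps\le1/8$ and $g=4\eps$. The $\sigma^x\sigma^y$ correlator of a pair is $2\eps\xi$, so Pauli $\eps$-accuracy reveals every sign. For $n\ge32$, Eqn.~\eqref{eq:signs} yields
\begin{equation}
N\ge c\,n^{1/S}\log(n/16)/\eps^2.
\end{equation}
In particular, every fixed nine-setting schedule needs at least a power of $n$ rounds.

\section{Lower Bounds for Arbitrary $k$}

We begin with fixed schedules. The first two bounds below are known in substance \cite{Hansenne,HKP}, and we include their short proofs.

\begin{theorem}\label{thm:fixed}
Let $n\ge16k$ and $\eps\le3^{-k}/4$. Suppose a fixed schedule is Pauli $\eps$-accurate with probability at least $2/3$ on every state. Then
\begin{equation}
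S\ge3^k,\qquad N\ge\frac{3^k\log\big(3^k\binom nk\big)}{27\eps^2},\qquad N\ge\big(c\,n^{1/S}\big)^{\lfloor k/2\rfloor}\,\frac{\log(n/8k)}{\eps^2}.
\end{equation}
\end{theorem}

\begin{proof}
If $S<3^k$, fix $|B|=k$ and choose a tensor orthogonal to every $x_{s,B}$, with largest entry of modulus $1$. The corresponding combination $O$ of Pauli strings has norm at most $3^k$. The states $2^{-n}(\mathbf 1\pm3^{-k}O)$ give identical statistics, but one of their correlators differs by $2\cdot3^{-k}>2\eps$. This is a contradiction.

Next, let $P$ be uniform among the $K=3^k\binom nk$ Pauli strings of weight $k$. Accurate estimates of the state $2^{-n}(\mathbf 1+3\eps P)$ identify $P$. For any setting, the $\chi^2$-divergence of the outcome from uniform has average $9\eps^23^{-k}$ over $P$. So the data carry at most $9\eps^23^{-k}N$ nats about $P$. Fano's inequality requires at least $\frac23\log K-\log2\ge\frac13\log K$.

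Finally, let $j=\lfloor k/2\rfloor$. Form $b=\lfloor n/2k\rfloor$ blocks of $j$ close pairs each, and take $O=O_{\rm pair}^{\otimes j}$ and $g=2^{j+1}\eps$. The correlator of $(\sigma^x\otimes\sigma^y)^{\otimes j}$ is $2\eps\xi$. Apply Eqn.~\eqref{eq:signs} with $\Phi=(C/Q)^j$.
\end{proof}

The second bound matches Eqn.~\eqref{eq:pauliN} with $\lambda=c3^{-k}$, so the schedule of Eqn.~\eqref{eq:headline} is optimal in rounds. For the third, note that
\begin{equation}\label{eq:logs}
\log n\le C\log k\,\log(n/8k)\qquad\text{when }n\ge16k.
\end{equation}
Thus $N\le e^{\mathcal O(k)}\log(n)/\eps^2$ forces $S=\Omega(\log n)$. Together with Theorem~\ref{thm:upper}(b), this shows that the least number of fixed settings for this round budget is $\Theta(3^k+\log n)$.

We now show that the exponents in Theorem~\ref{thm:upper}(a) are sharp. A protocol may now be randomized, and may choose each round's setting using all earlier outcomes.

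\begin{theorem}\label{thm:adaptive}
Let $n\ge16k$ and $\eps\le1/12$. Suppose a protocol always uses at most $S$ distinct settings and $N$ rounds, and is $\eps$-accurate with probability at least $2/3$ on every state. Then for every $\beta\in[1,3]$,
\begin{equation}\label{eq:tradeoff}
\frac{kS}{\gamma_\beta^k}+\frac{\eps^2N}{\nu_\beta^k}\ge c\log(n/8k).
\end{equation}
\end{theorem}

The idea is that a correlator along random axes has a large signal in only a few settings. Two additional qubits which are close in those settings will hide it.

\begin{proof}
Put $j=k-2$, $g=6\eps$ and $b=\lfloor n/2k\rfloor$. Draw $b+1$ disjoint ordered blocks of $k$ qubits uniformly at random. Give each an independent uniform sign, independent uniform axes $t_1,\dots,t_j$, and the operator
\begin{equation}
O=(t_1\cdot\sigma)\otimes\cdots\otimes(t_j\cdot\sigma)\otimes O_{\rm pair}.
\end{equation}
Under the law $\mathbb P_1$, every block carries the state \eqref{eq:block}. Under $\mathbb P_0$, only the first $b$ do, and the last is maximally mixed.

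A block carrying the state \eqref{eq:block} has a $k$-body correlator of modulus $3\eps$. Every other $k$-set has $\kappa_B=0$. Say that a $k$-set is \emph{detected} if one of its estimated $k$-body correlators exceeds $3\eps/2$ in modulus. Let $E_l$ be the event that the detected sets are exactly the blocks other than the $l$th. Accuracy gives $\mathbb P_0(E_{b+1})\ge2/3$. Under $\mathbb P_1$, the $E_l$ are disjoint and equally likely, so
\begin{equation}\label{eq:sym}
\mathbb P_1(E_{b+1})\le1/(b+1)\le2k/n.
\end{equation}

We compare the two laws. The transcript consists of the protocol's random seed and all outcomes. By Eqn.~\eqref{eq:law}, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $\prod_r(1+\xi g\phi_ro_{r,B})$, where $B$, $\xi$ and $\phi_r$ refer to the last block. By the inequality of arithmetic and geometric means, its average over $\xi$ is at least
\begin{equation}\label{eq:amgm}
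\prod_r(1-g^2\phi_r^2)^{1/2}\ge\exp\Big(-g^2\sum_r\phi_r^2\Big).
\end{equation}
Under $\mathbb P_0$, condition on the transcript and the first $b$ blocks. This fixes the settings and decides $E_{b+1}$. The last block is still uniform among the unused qubits, and its axes and sign are still independent and uniform. We bound the average of Eqn.~\eqref{eq:amgm} over this block.

Fix its first $j$ qubits $i_1,\dots,i_j$. For each setting $s$, the variable $w_s=\prod_{l\le j}\langle t_l,u_{s,i_l}\rangle^2$ has the law of $W_j$. Call $s$ \emph{heavy} if $w_s>e^{-2j/\beta}$. Apply Eqn.~\eqref{eq:hup} with $j$ in place of $k$, and use Markov's inequality twice. With probability at least $1/2$ over the axes, there are at most $H=4S\gamma_\beta^{-j}$ heavy settings, and the rounds using other settings have $\sum w_{s(r)}\le4N\nu_\beta^{-j}$.

Fix such axes. Divide the sphere into $Q\le C\nu_\beta^j$ cells of diameter at most $\nu_\beta^{-j/2}$. The final two qubits are drawn from at least $n/4$ candidates, which fall into at most $Q^H$ classes according to their cells in the heavy settings. By Cauchy--Schwarz, the two qubits share a class with probability at least $Q^{-H}-4/n$. When they do, $\phi_r^2\le\nu_\beta^{-j}$ in every heavy round. Since $\phi_r^2\le w_{s(r)}$ in all rounds, we then have $\sum_r\phi_r^2\le5N\nu_\beta^{-j}$.

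Combining these estimates with Eqn.~\eqref{eq:sym},
\begin{equation}
\frac{2k}n\ge\mathbb P_1(E_{b+1})\ge\frac23\cdot\frac12\Big(Q^{-H}-\frac4n\Big)\exp\big(-5g^2N\nu_\beta^{-j}\big).
\end{equation}
Since $6k+4\le8k$, it follows that $H\log Q+5g^2N\nu_\beta^{-j}\ge\log(n/8k)$. As $\log Q\le Ck$ and $\gamma_\beta,\nu_\beta\le e^2$, this is Eqn.~\eqref{eq:tradeoff}.
\end{proof}

To read off the exponents, fix $\beta\in(1,3]$ and let $k\to\infty$. Suppose that $N\le\nu_\beta^{k+o(k)}\log(n)/\eps^2$. For any $1\le\beta'<\beta$ we have $\nu_{\beta'}>\nu_\beta$, so by Eqn.~\eqref{eq:logs} the second term of Eqn.~\eqref{eq:tradeoff} at $\beta'$ is negligible. Letting $\beta'\to\beta$ gives
\begin{equation}
S\ge\gamma_\beta^{\,k-o(k)}\log n,
\end{equation}
which matches Theorem~\ref{thm:upper}(a).

\section{Experimental Prospects}

The protocol needs only single-qubit rotations followed by readout. A schedule is drawn once and serves every state and accuracy. It can be certified beforehand by computing the least eigenvalue of each $G_B$, after which Eqn.~\eqref{eq:pauliN} gives an explicit number of rounds. Our constants are not optimized, and we do not claim a practical saving at $k=2$.

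The $\beta=3$ schedule also recovers Yu's trace-norm guarantee \cite{Yu}, by his argument, with the smaller number of settings. The linear reconstruction obeys $\|\hat\rho_B-\rho_B\|_1^2\le\sum_J|\hat\kappa_J-\kappa_J|^2$, summed over nonempty $J\subseteq B$. The vector $(\hat\kappa_J)_J$ is a sum of independent contributions from the rounds. Their lengths are deterministic, with squares summing to
\[
\frac1N\sum_J\tr G_J^{-1}\le\frac CN\sum_J9^{|J|}\le\frac{C\,10^k}N.
\]
By McDiarmid's inequality, $\mathcal O\big(10^k\log(2\binom nk/\delta)/\eps^2\big)$ rounds give every marginal within $\eps$ in trace norm, with probability $1-\delta$.

\section{Summary and Discussion}

Once the axes may be arbitrary, the number of settings in QOT splits into two terms. The term $3^k$ pays for the dimension of one marginal. The term proportional to $\log n$ pays for the overlaps. At the optimal number of rounds its coefficient grows as $1.54^k$, compared with $3^k$ for Pauli schedules. The coefficient can be made constant at the price of a factor $e^{\mathcal O(k)}$ in rounds.

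Several questions remain. Theorem~\ref{thm:adaptive} uses accuracy along all axes. If only Pauli correlators are wanted, Theorems~\ref{thm:upper} and \ref{thm:fixed} still apply, but axes adapted to the Pauli frame might give a base below $3e^{-2/3}$. Our bounds along the curve also differ by powers of $k$. Finally, it would be useful to have explicit schedules with these parameters, as one has for perfect hash families.

\section*{Appendix: Spectrum of a Sum of Random Product Projectors}

We use the following published inequalities.
\begin{itemize}
\item[(I)] Let $Y$ be a function of independent variables, and let $Y_s$ be its value after resampling the $s$th. Suppose that, conditionally on the original variables, $\sum_s\E(Y-Y_s)_+^2\le v$ always. Then $\Pr[Y>\E Y+t]\le e^{-t^2/(4v)}$ \cite{BLM03}.
\item[(II)] Let $Z=\sup_f\sum_sf(x_s)$, with independent $x_s$ and functions $f$ valued in $[0,1]$. Then $Z$ is self-bounding, so $\Pr[Z\ge\E Z+t]\le\exp(-t^2/(2\E Z+2t/3))$ \cite{BLM00}.
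\item[(III)] Let $X_s\succeq0$ be independent $d\times d$ matrices of norm at most $b$, and let $\mu=\|\sum_s\E X_s\|$. Then $\E\|\sum_sX_s\|\le\big((e^\theta-1)\mu+b\log d\big)/\theta$ for all $\theta>0$ \cite[Thm.~5.1.1]{Tropp}.
\item[(IV)] For $m\ge d$, the singular values of a $d\times m$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $1+t$ of $\sqrt{m/d}$, except with probability $2e^{-dt^2/2}$ \cite{DS}.
\end{itemize}

Spectra of sums of random product projectors were studied in \cite{AHH,CYY}. We need an estimate at fixed local dimension with a specific exponential rate. We obtain it by Lindeberg's replacement method \cite{Chatterjee}.

\medskip\noindent\textbf{Comparison with Gaussian vectors.} Let $d\le m\le2d$, and define $\tilde A_m$ like $A_m$, but with independent vectors $\tilde x_s\sim\mathcal N(0,\mathbf 1/d)$. We claim that for every smooth, compactly supported $f$,
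\begin{equation}\label{eq:compare}
|\E\tr f(A_m)-\E\tr f(\tilde A_m)|\le C_f\,m^25^{-k}\le4C_f(9/5)^k.
\end{equation}

Replace the vectors one at a time. Let $H$ be the sum of the $m-1$ terms left unchanged at a given step, and let $y$ be the remaining vector, of either type. For $v=\operatorname{Im}z>0$, put $R=(H-z)^{-1}$ and $q_y(z)=y^{\mathsf T}Ry$. The law of $H$ is invariant under conjugation by tensor products of $3\times3$ orthogonal matrices. These span all $d\times d$ matrices, so $\E R=\bar q\,\mathbf 1$ for a scalar $\bar q(z)$. Hence $\E q_y=\bar q$ for both types.

For real unit $w$ we have $\E\langle w,y\rangle^4\le3\cdot5^{-k}$, by Lemma~\ref{lem:convex} or by the Gaussian fourth moment. Splitting into real and imaginary parts gives the same bound on $\E|\langle w,y\rangle|^4$ for complex unit $w$. Resampling one term of $H$ changes $R$ by a matrix $D$ which is independent of $y$, has rank at most $2$, and has norm at most $2/v$. Its singular value decomposition gives $\E_y|y^{\mathsf T}Dy|^2\le C5^{-k}/v^2$.

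Apply the Efron--Stein inequality conditionally on $y$, and then average over $y$. Since $\E[q_y\mid y]=\bar q|y|^2$ and $\operatorname{Var}|y|^2\le2/d\le2m5^{-k}$, we obtain
\begin{equation}\label{eq:var}
\E|q_y-\bar q|^2\le Cm5^{-k}/v^2.
\end{equation}

Because $H\succeq0$, both $q_y$ and $\bar q$ lie in the half-plane $\{q:\operatorname{Im}(zq)\ge0\}$. There $\operatorname{Im}(z(1+q))\ge v$, so the function $q\mapsto\log(z(1+q))$ is analytic, with second derivative of modulus at most $|z|^2/v^2$. Put $\ell_y(z)=\E\log(z(1+q_y))$. Expanding about the common mean $\bar q$ and using Eqn.~\eqref{eq:var},
\begin{equation}
|\ell_x(z)-\ell_{\tilde x}(z)|\le C|z|^2v^{-4}m5^{-k}.
\end{equation}
Cauchy's estimate on a disc of radius $v/2$ bounds the derivative of this difference by $C|z|^2v^{-5}m5^{-k}$.

The Sherman--Morrison formula reads $\tr(H+yy^{\mathsf T}-z)^{-1}=\tr R-q_y'/(1+q_y)$. So the derivative just bounded is, up to sign, the change in the expected trace of the resolvent at this step. Summing over the $m$ steps,
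\begin{equation}\label{eq:stieltjes}
|\E\tr(A_m-z)^{-1}-\E\tr(\tilde A_m-z)^{-1}|\le C|z|^2|\operatorname{Im}z|^{-5}m^25^{-k}.
\end{equation}
By conjugation this also holds below the real axis. The Helffer--Sj\"ostrand formula writes $f(\lambda)=\frac1\pi\int\bar\partial\tilde f(z)(\lambda-z)^{-1}d^2z$, where $\tilde f$ is a compactly supported extension of $f$ with $|\bar\partial\tilde f|\le C_f|\operatorname{Im}z|^5$. Integrating Eqn.~\eqref{eq:stieltjes} proves Eqn.~\eqref{eq:compare}.

\medskip\noindent\textbf{Counting outlying eigenvalues.} Let $2t=\sqrt{1+\eta/2}-1$ and $a=t^2/2$. Choose a smooth $0\le f\le1$ which equals $1$ on $[0,a]$ and is supported in $(-1,t^2)$. By (IV), $\E\tr f(\tilde A_{S_0})\le2de^{-dt^2/2}\le C$. Eqn.~\eqref{eq:compare} now proves the first claim of Lemma~\ref{lem:rmt}.

Next take $m=d$, with $f$ equal to $1$ on $[0,8]$ and supported in $(-1,9)$. The same argument applied to $d-\tr f$ gives
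\begin{equation}\label{eq:high}
\E\,\#\{\text{eigenvalues of }A_d\text{ above }9\}\le C(9/5)^k.
\end{equation}

\medskip\noindent\textbf{The norm of $A_d$.} Let $U$ have columns $x_1,\dots,x_d$, so that $\|A_d\|=\|U\|^2$. Let $U'$ be an independent copy. If $P$ projects onto a uniformly random subset of coordinates, then $U^{\mathsf T}U-\mathbf 1=4\,\E_P[PU^{\mathsf T}U(\mathbf 1-P)]$. The columns inside and outside the subset are independent, which gives the usual decoupling bound
\[
\E\|U\|^2\le1+4\,\E\|U^{\mathsf T}U'\|.
\]
Let $\Pi$ project onto the eigenvectors of $U'U'^{\mathsf T}$ with eigenvalue above $9$. Then $\|U^{\mathsf T}U'\|\le3\|U\|+\|\Pi U\|\,\|U'\|$. By Cauchy--Schwarz, $X=\E\|U\|^2$ satisfies
\begin{equation}
X\le1+4\sqrt X\,\Big(3+\sqrt{\E\|\Pi U\|^2}\Big).
\end{equation}
It therefore suffices to show that $\E\|\Pi U\|^2\le C$.

Condition on $U'$, and split $\Pi UU^{\mathsf T}\Pi=\sum_s\Pi x_sx_s^{\mathsf T}\Pi$ according to whether $|\Pi x_s|^2\le1/k$. For the terms where this holds, (III) with $b=1/k$, $\mu\le1$ and $\theta=1$ bounds the expected norm by $e-1+\log3$.

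For the other terms, let $p=\Pr_x[|\Pi x|^2>1/k]$. Markov's inequality gives $p\le k\tr\Pi/d$, so $\E p\le Ck(3/5)^k$ by Eqn.~\eqref{eq:high}. By H\"older's inequality and Lemma~\ref{lem:convex}, the parameter $\mu$ for these terms obeys
\[
\mu\le d\,\big(\E W_k^{5/4}\big)^{4/5}p^{1/5}=3^k(2/7)^{4k/5}p^{1/5}.
\]
Since $3^5(2/7)^4(3/5)=11664/12005<1$, averaging over $U'$ gives $\E\mu\le Ce^{-ck}$. Apply (III) with $b=1$ and $\theta=ck$, and then average over $U'$. The expected norm of these terms is at most $(C+k\log3)/(ck)$, which is bounded. This completes the proof of Lemma~\ref{lem:rmt}. \qed

\end{document}
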